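# Private Information Retrieval from Heterogeneous Uncoded Storage: Approximating the Minimum Number of Sub-Messages, with Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Woolsey, Chen and Ji achieve the capacity of private information retrieval (PIR) from $N$ databases with heterogeneous uncoded storage by solving a "filling problem". When the total normalized storage $t$ is an integer, they use at most $N$ sub-messages per message. We ask how close an efficient algorithm can come to the minimum number $F^*$ of sub-messages in their architecture. Their algorithm can use $N/2$ sub-messages when $F^*=2$.

We give a deterministic polynomial-time algorithm that uses $O(F^{*3}\log^3N)$ sub-messages for all rational storage constraints. It uses $O(F^{*2}\log^3N)$ when $t$ is an integer and the storage fractions are bounded away from $0$ and $1$. The exponent $2$ is optimal if learning with errors (LWE) with subexponential modulus is hard. The exponent $3$ is optimal under a less studied sparse subset sum assumption. Under the LWE assumption, no polynomial-time algorithm can guarantee $(1-\epsilon)N$ sub-messages, even when $N^{1/2+\epsilon}$ suffice.

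We also prove an unconditional equivalence for integer $t$ and fractions in $[1/3,2/3]$. For $0<\gamma<1$, estimating $F^*$ within a factor $F^{*\gamma}\log^5N$ is equivalent to estimating the minimum distance of a $d$-dimensional lattice within $2^{d^\gamma}$, under quantum reductions and up to an arbitrarily small loss in $\gamma$. Our lower bounds concern exact capacity and use storage fractions with polynomially many bits.

## I. Introduction

In private information retrieval (PIR) [1], a user obtains one of $K$ messages from $N$ non-colluding databases (DBs) while hiding its index from each of them. Sun and Jafar [2] found the capacity when every DB holds all messages. Attia, Kumar and Tandon [3] found it when each DB holds the same uncoded fraction of the library. Banawan *et al.* [4] allowed DB $n$ to hold its own fraction $\mu[n]$, and showed that the capacity depends on these fractions only through $t=\sum_n\mu[n]$.

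The placements in [3], [4] are indexed by exponentially many subsets of DBs. Woolsey, Chen and Ji [5] recast placement as a *filling problem* and solved it greedily with at most $N$ sub-messages for integer $t$. Later work treated homogeneous storage [6], [7]. In particular, Zhu *et al.* [6] posed the minimization of the number of sub-messages and came within a factor $\min\{t,N-t\}/\gcd(N,t)$ of the optimum. For heterogeneous storage, we know of no earlier polynomial-time algorithm with approximation ratio $o(N)$.

The bound $N$ is attained by generic storage vectors, but a given vector may need far fewer sub-messages. This paper studies how much of that saving an efficient algorithm can recover. Let $F^*$ be the minimum number of sub-messages, and let $\delta=\min_n\min\{\mu[n],1-\mu[n]\}$.

*Contributions:* For integer $t$ we prove the following.

1. A deterministic polynomial-time algorithm achieves capacity with $O(\min\{F^*,1/\delta\}\,F^{*2}\log^3N)$ sub-messages. This bound does not depend on the precision of $\boldsymbol\mu$. Its cubic form extends to non-integer $t$.
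2. The better of this algorithm and that of [5] has the optimal exponent in every polynomial regime of $F^*$ and $\delta$. We assume hardness of LWE with subexponential modulus for constant $\delta$, and of sparse subset sum for polynomially small $\delta$.
3. For constant $\delta$, the number $F^*$ equals the additive dimension of $\boldsymbol\mu$ up to factors polylogarithmic in $N$.
4. For $\delta\ge1/3$, estimating $F^*$ within polynomial factors is equivalent, under quantum reductions, to the gap shortest vector problem with subexponential factors. This estimation problem is not NP-hard unless the polynomial hierarchy collapses.

Several tools come from other areas. Representing numbers as subset sums of few generators was studied by Collins *et al.* [8]. We use McNaughton's wrap-around rule [9], parity fixing as in the flow decompositions of Cáceres *et al.* [10], and standard counting for dissociated sets [11]. Frank and Tardos [12] used lattice reduction to remove dependence on numerical precision, and Lagarias and Odlyzko [13] applied it to subset sum. Our hard instances resemble the hidden subset sums analyzed by Nguyen and Stern [14]. Deriving inapproximability from cryptography goes back to Kearns and Valiant [15]; see [16] for a recent use of LWE in integer programming.

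Section II sets up the problem. Section III gives the placement design and Section IV the converse. Section V relates the filling problem to lattices, and Section VI treats non-integer $t$. Sections VII and VIII discuss the results and conclude.

*Notation Convention:* We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. Vectors are bold, $v[n]$ is an entry of $\boldsymbol v$, and $\boldsymbol 1$ is the all-ones vector. Logarithms are binary. To *round* a vector with integer sum is to replace each entry by its floor or ceiling while preserving the sum. This is always possible.

## II. Problem Formulation

There are $K\ge2$ independent messages of $L$ bits, and DB $n$ stores at most $\mu[n]KL$ bits. We call $\boldsymbol\mu$ the *profile*. It is rational and given in binary. Until Section VI, $t=\sum_n\mu[n]$ is a positive integer.

We use the architecture of [5]. Every message is cut into $F$ sub-messages of sizes $\alpha_1L,\dots,\alpha_FL$. The $f$-th sub-messages are stored at a set $\mathcal N_f$ of DBs and retrieved from them by a capacity-achieving full-storage scheme. As in [5], $F$ does not count the further splitting inside that scheme. The download is
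$$L\sum_f\alpha_fD(|\mathcal N_f|),\qquad D(j)=1+j^{-1}+\dots+j^{-(K-1)},$$
and the capacity is $1/D(t)$ [4].

The function $D$ is strictly decreasing and strictly convex, and $\sum_f\alpha_f|\mathcal N_f|\le t$. Hence capacity is achieved exactly when all storage is used and every $|\mathcal N_f|$ equals $t$.

Let $\mathcal H=\{\boldsymbol y\in[0,1]^N:\sum_ny[n]=t\}$. Its *vertices* are the binary vectors of weight $t$. A capacity-achieving placement is therefore a *fill*
$$\boldsymbol\mu=\sum_{f=1}^F\alpha_f\boldsymbol x_f,\qquad \alpha_f\ge0,\quad\boldsymbol x_f\text{ a vertex}.\tag{1}$$
The weights automatically sum to $1$. The *size* of the fill is $F$, and $F^*=F^*(\boldsymbol\mu)$ is the minimum size. The algorithm of [5] finds a fill of size at most $N$ in polynomial time.

Entries equal to $0$ or $1$ can be deleted, with $t$ adjusted, without changing $F^*$. We therefore assume $0<\mu[n]<1$, so that $2\le F^*\le N$. The *slack* of DB $n$ is $\sigma_n=\min\{\mu[n],1-\mu[n]\}$, and $\delta=\min_n\sigma_n$.

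For $\boldsymbol y\in\mathbb R^N$, let $S(\boldsymbol y)$ be the number of distinct subset sums of its entries. A set $I\subseteq[N]$ is *dissociated* if the entries indexed by $I$ satisfy no nontrivial relation with coefficients in $\{0,\pm1\}$. The *additive dimension* $\dim\boldsymbol y$ is the largest size of such a set. We have
$$2^{\dim\boldsymbol y}\le S(\boldsymbol y)\le(2N+1)^{\dim\boldsymbol y},\qquad S(\boldsymbol y-\boldsymbol y')\le S(\boldsymbol y)S(\boldsymbol y'),\qquad S(\boldsymbol\mu)\le(N+1)^{F^*}.\tag{2}$$
The second inequality holds because every entry is a $\{0,\pm1\}$-combination of a largest dissociated set. The last follows from (1).

## III. A Placement Design with Few Sub-Messages

### A. An Example

Let $N=2t\ge4$ and $\eta=1/(4N)$. Give $t$ DBs the fraction $\frac12+\eta$ and the others $\frac12-\eta$. One sub-message per group is a fill, so $F^*=2$.

Each iteration of the algorithm of [5] serves the DB with the least non-zero remaining storage and the $t-1$ DBs with the most. Here its first step has size $\frac12-\eta$. This leaves $t-1$ small DBs with $2\eta$ each, and $t$ large DBs with at least $\frac12-\eta$ each.

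While a small DB has storage left, the further steps total less than $1/4$, so the large DBs stay above $2\eta$. Each such iteration therefore serves only one small DB. The algorithm uses at least $N/2$ sub-messages, and its worst-case approximation ratio is $\Theta(N)$.

### B. The General Result

**Theorem 1.** *A deterministic polynomial-time algorithm finds, for every rational profile with integer $t$, a fill of size at most*
$$\min\Big\{N,\;O\big(\min\{F^*,1/\delta\}\,F^{*2}\log^3N\big)\Big\}.$$

The design uses two kinds of vectors. A *$k$-block* is a vector in $[0:k]^N$ with sum $kt$. A *move* is a vector in $\{0,\pm1\}^N$ with sum zero.

**Lemma 1.**
*(a) A $k$-block is a sum of $k$ vertices.*
*(b) A zero-sum integer vector $\boldsymbol v$ with $\|\boldsymbol v\|_\infty\le2^h$ equals $\sum_{i=0}^h2^i\boldsymbol u_i$ for moves $\boldsymbol u_i$ supported within the support of $\boldsymbol v$.*

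*Proof.* (a) List each index $n$ consecutively, as many times as its entry, and deal the list cyclically into $k$ sets. Each set receives $t$ distinct indices.

(b) The case $h=0$ is immediate. Otherwise, $\boldsymbol v$ has an even number of odd entries. Let $\boldsymbol u_0$ be $+1$ on half of them and $-1$ on the other half. Apply induction to $(\boldsymbol v-\boldsymbol u_0)/2$, whose entries are at most $2^{h-1}$ in absolute value. ∎

For instance, suppose $N=2t$ and $\boldsymbol\mu=\frac12\boldsymbol1+\sum_{j=1}^g\epsilon_j\boldsymbol u_j$, with moves $\boldsymbol u_j$ and positive $\epsilon_j$ of sum at most $\frac12$. Then $\boldsymbol\mu$ is a non-negative combination of the $2$-blocks $\boldsymbol1$ and $\boldsymbol1+\boldsymbol u_j$, so $F^*\le2g+2$.

In general, we first build a coarse fill to play the role of $\frac12\boldsymbol 1$. We then find the numbers $\epsilon_j$ by lattice reduction.

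### C. The Coarse Fill

The slacks may have very different magnitudes, so the coarse fill has one layer for each relevant scale. Put $P=512N^5$ and $\sigma_0=1$, and define
$$J=\{i\in\mathbb Z_{\ge0}:\ \sigma_n/P\le2^{-i}\le P\sigma_n\text{ for some }n\in[0:N]\}.$$
Let $Z=\sum_{i\in J}2^{-i}\in[1,2)$, and put $p_i=2^{-i}/Z$ for all $i\ge0$. Let $\bar{\boldsymbol x}$ be a binary vector with $|\mu[n]-\bar x[n]|=\sigma_n$ for all $n\in[N]$.

For an integer $\kappa\ge2$, consider the following linear constraints on points $\boldsymbol y_i\in\mathcal H$, $i\in J$:

- **(C1)** $y_i[n]=\bar x[n]$ whenever $\sigma_n<p_i/(4\kappa)$.
- **(C2)** $\frac1{2\kappa}\le y_i[n]\le1-\frac1{2\kappa}$ whenever $\sigma_n\ge p_i$.
- **(C3)** $\big|\mu[n]-\sum_{i\in J}p_iy_i[n]\big|\le N\sigma_n/P$ for all $n\in[N]$.

**Lemma 2.** *These constraints are feasible for $\kappa=\lceil1/\delta\rceil$ and for $\kappa=F^*$. Moreover, $J$ is covered by $F^*+1$ intervals of $O(\log N)$ integers each.*

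The proof is in Appendix A. From now on, $\kappa$ is the least feasible value, so $\kappa\le\min\{F^*,\lceil1/\delta\rceil\}\le N$. Put $G=32\kappa^2$.

**Lemma 3.** *One can compute $G$-blocks $\boldsymbol s_i$, $i\in J$, such that $8\kappa\le s_i[n]\le G-8\kappa$ whenever $\sigma_n\ge p_i$, and such that*
$$\boldsymbol\nu=\sum_{i\in J}\frac{p_i}G\boldsymbol s_i,\qquad\boldsymbol r=\boldsymbol\mu-\boldsymbol\nu$$
*satisfy $|r[n]|\le2N\sigma_n/P$ for all $n\in[N]$.*

*Proof.* Choose the integer $\tau$ with $4\kappa\le2^\tau<8\kappa$. We pass each rounding error $\tau$ layers down. Set $\boldsymbol\xi_i=\boldsymbol0$ for $i\notin J$. For $i\in J$ in increasing order, put
$$\boldsymbol y_i'=\boldsymbol y_i+2^\tau\boldsymbol\xi_{i-\tau},$$
round $G\boldsymbol y'_i$ to obtain $\boldsymbol s_i$, and set $\boldsymbol\xi_i=\boldsymbol y_i'-\boldsymbol s_i/G$.

We claim that $\boldsymbol\xi_i$ has sum zero, satisfies $\|\boldsymbol\xi_i\|_\infty<1/G$, and vanishes where $\sigma_n<p_i/(4\kappa)$. Assume this for $i-\tau$. Then $2^\tau\boldsymbol\xi_{i-\tau}$ is supported where $\sigma_n\ge p_i$, and its entries are below $1/(4\kappa)$ in absolute value.

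By (C2), $\boldsymbol y'_i$ lies in $\mathcal H$, with entries in $[\frac1{4\kappa},1-\frac1{4\kappa}]$ where $\sigma_n\ge p_i$. By (C1), it is binary where $\sigma_n<p_i/(4\kappa)$. This proves the claim and the bounds on $\boldsymbol s_i$.

Telescoping gives
$$\sum_{i\in J}p_i\boldsymbol y_i-\boldsymbol\nu=\sum_{i\in J,\ i+\tau\notin J}p_i\boldsymbol\xi_i.$$
If $\xi_i[n]\ne0$, then $2^{-i-\tau}<2p_{i+\tau}\le2\sigma_n$. If also $i+\tau\notin J$, this forces $2^{-i-\tau}<\sigma_n/P$, so $p_i<8\kappa\sigma_n/P$. Entry $n$ of the sum is therefore at most $16\kappa\sigma_n/(PG)\le\sigma_n/P$ in absolute value. Adding (C3) completes the proof. ∎

### D. Exact Correction

A *generating list* for a vector is a list of positive numbers such that the absolute value of every entry is a subset sum of the list.

**Lemma 4.** *From a generating list of length $g$ for $\boldsymbol r$, one can compute a fill of $\boldsymbol\mu$ of size at most $G|J|+4\kappa g(\lceil\log N\rceil+1)$.*

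*Proof.* Round $\boldsymbol s_i/(8\kappa)$ to a $4\kappa$-block $\boldsymbol c_i$. Then $1\le c_i[n]\le4\kappa-1$ whenever $\sigma_n\ge p_i$. Also $c_i[n]\le s_i[n]$ and $4\kappa-c_i[n]\le G-s_i[n]$, so $\boldsymbol s_i-\boldsymbol c_i$ is a $(G-4\kappa)$-block. Giving both blocks weight $p_i/G$ fills $\boldsymbol\nu$ with $G|J|$ vertices.

Let the list be $\epsilon_1,\dots,\epsilon_g$, with unused members discarded. Write $|r[n]|=\sum_j\epsilon_jz_j[n]$ with binary $\boldsymbol z_j$. Fix a DB $n^*$ of largest slack. Form $\boldsymbol v_j$ by giving $\boldsymbol z_j$ the signs of $\boldsymbol r$ and then resetting entry $n^*$ so that the sum is zero. Since $\boldsymbol r$ has sum zero, $\boldsymbol r=\sum_j\epsilon_j\boldsymbol v_j$. By Lemma 1(b),
$$\boldsymbol v_j=\sum_{h=0}^{\lceil\log N\rceil}2^h\boldsymbol u_{j,h}.$$

Let $n_j$ have least slack in the support of $\boldsymbol z_j$. Assign $j$ to the layer $i\in J$ with $p_i\le\sigma_{n_j}<2p_i$. Each $\boldsymbol u_{j,h}$ is supported where $\sigma_n\ge p_i$, so $\boldsymbol c_i+\boldsymbol u_{j,h}$ is a $4\kappa$-block. Transfer weight $2^h\epsilon_j$ from $\boldsymbol c_i$ to this block. Together, the transfers add exactly $\boldsymbol r$.

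It remains to check that $\boldsymbol c_i$ has enough weight. We have $\sum_h2^h<4N$ and $\sum_{j:n_j=n}\epsilon_j\le|r[n]|$. By Lemma 3, the weight taken from $\boldsymbol c_i$ is at most
$$4N\cdot N\cdot\frac{4Np_i}P=\frac{p_i}{32N^2}\le\frac{p_i}G.$$
Lemma 1(a) now gives the stated size. ∎

**Lemma 5.** *Let $\boldsymbol y$ be a rational vector of additive dimension $m$.*
*(a) It has a generating list of length $O(m\log(m+1))$.*
*(b) A generating list of length at most $11m^2$ can be found in deterministic polynomial time.*

The proof is in Appendix B.

### E. The Algorithm and Its Number of Sub-Messages

**Algorithm 1.**

1. Find the least feasible $\kappa\in[2:N]$ and points $\boldsymbol y_i$ by linear programming.
2. Compute $\boldsymbol\nu$ and $\boldsymbol r$ by Lemma 3.
3. Compute a generating list for $\boldsymbol r$ by Lemma 5(b).
4. Build a fill by Lemma 4. Return it or the fill of [5], whichever is smaller.

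*Proof of Theorem 1.* Every $i\in J$ is at most $\log(P/\delta)$, so all steps take polynomial time.

Consider the layers in one interval of Lemma 2. Their contribution to a subset sum of $GZ\boldsymbol\nu=\sum_i2^{-i}\boldsymbol s_i$ is their smallest $2^{-i}$ times an integer of size $N^{O(1)}$. Hence $S(\boldsymbol\nu)\le N^{O(F^*)}$, and (2) gives
$$\dim\boldsymbol r\le\log S(\boldsymbol\mu)+\log S(\boldsymbol\nu)=O(F^*\log N).\tag{3}$$
The list in step 3 thus has length $O(F^{*2}\log^2N)$. By Lemma 4, the fill has size $O(\kappa^2F^*\log N+\kappa F^{*2}\log^3N)$. The theorem follows from $\kappa\le\min\{F^*,\lceil1/\delta\rceil\}$. ∎

## IV. A Converse for Efficient Placement Designs

### A. Assumptions and Statement

Let $d$ be a growing parameter. For rational $\gamma\in(0,1)$, put $q=2^{\lceil d^\gamma\rceil}$ and $\ell=d\log q$. Each problem below has a public part and an $\ell$-bit *sample*.

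- **LWE($\gamma$).** The public part is a uniform $A\in\mathbb Z_q^{d\times d}$. The sample is $A\boldsymbol x+\boldsymbol e\bmod q$, read as an integer in base $q$. The entries of $\boldsymbol x$ and $\boldsymbol e$ are independent centered Gaussians of standard deviation $d$, each replaced by the nearest integer.
- **Sparse subset sum, SS($\beta,\gamma$)**, for rational $\beta\in(0,1)$. The public part is a uniform $\boldsymbol a\in\mathbb Z_{2^\ell}^d$. The sample is $\langle\boldsymbol a,\boldsymbol x\rangle\bmod2^\ell$, where $\boldsymbol x$ is a uniform binary vector of weight $\lfloor d/(2\lceil d^\beta\rceil)\rfloor$.

The *LWE assumption* says that, for every $\gamma$, no randomized polynomial-time algorithm given the public part distinguishes the sample from uniform with inverse-polynomial advantage. The *SS assumption* says the same for every $\beta$ and $\gamma$.

The first is Regev's assumption [17] with subexponential modulus, in the normal form of [18]. The second is a sparse variant of the subset sum generator of [19], and it is less studied. The polynomial-time attacks on subset sum known to us need $\ell\ge d^{2-o(1)}$ in this range [13], [20].

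**Theorem 2.** *Fix $a,\epsilon\in(0,1)$, $b\in[0,a]$ and $c\in(0,1]$ with $c<2a+b$. Make the LWE assumption if $b=0$, and the SS assumption if $b>0$. Then no randomized polynomial-time algorithm finds, with probability at least $2/3$, a fill of size at most $(1-\epsilon)N^c$ for every profile with large $N$, integer $t$,*
$$F^*\le N^a\qquad\text{and}\qquad\delta\ge N^{-b}/3.$$

On these profiles, Theorem 1 gives size $\min\{N,O(N^{2a+b}\log^3N)\}$, so the exponents match. When $2a+b>1$, even the leading constant in the bound $N$ of [5] is optimal under the corresponding assumption.

### B. Planted and Random Profiles

Let $N=kt$ with an integer $k\ge2$. For $\boldsymbol y\in[0:2^\ell-1]^{N-1}$, define
$$\boldsymbol\mu_{\boldsymbol y}=\frac1k\boldsymbol1+4^{-\ell}\Big(y[1],\dots,y[N-1],-\sum_ny[n]\Big).$$
If $N\le d^{O(1)}$ and $d$ is large, this is a profile with sum $t$ and $\delta\ge2/(3k)$.

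**Lemma 6.** *Suppose $\boldsymbol y=C\boldsymbol g$, where $\boldsymbol g\in[0,2^\ell]^m$ and $C$ is an integer matrix with at most $w\ge1$ non-zero entries per row. If $N$, $m$ and the absolute values of the entries of $C$ are at most $d^{O(1)}$, then for large $d$,*
$$F^*(\boldsymbol\mu_{\boldsymbol y})=O((m+kw)\log d).$$

The proof is in Appendix C.

**Lemma 7.** *For uniform $\boldsymbol y$ and every positive integer $F$,*
$$\Pr[F^*(\boldsymbol\mu_{\boldsymbol y})\le F]\le(3k)^{tF}\,2^{-\ell(N-F)}.$$

*Proof.* There are $\binom Nt^F\le(3k)^{tF}$ lists of $F$ vertices. The map $\boldsymbol y\mapsto\boldsymbol\mu_{\boldsymbol y}$ is affine and injective. Hence the vectors $\boldsymbol y$ served by one list lie in an affine space of dimension at most $F-1$. Some $F-1$ or fewer coordinates determine a point of this space, so it contains at most $2^{\ell(F-1)}$ of the $2^{\ell(N-1)}$ choices. ∎

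Call $\boldsymbol y$ *planted* if its entries are independent samples with a common public part. Take $k=2$ for LWE and $k=2\lceil d^\beta\rceil$ for SS. We claim that, for $N\le d^{O(1)}$, a planted $\boldsymbol y$ satisfies
$$F^*(\boldsymbol\mu_{\boldsymbol y})=O(d\log d)\quad\text{with probability }1-o(1).\tag{4}$$

For SS, a sample equals $\langle\boldsymbol a,\boldsymbol x\rangle-j2^\ell$ with $0\le j\le d$. Lemma 6 applies with $m=d+1$ and $w=\lfloor d/k\rfloor+1$.

For LWE, with probability $1-o(1)$ all Gaussian entries are at most $d^2$ in absolute value. A sample then has digit vector $A\boldsymbol x+\boldsymbol e-q\boldsymbol j$, where $\boldsymbol j$ is an integer vector with entries $O(d^3)$. It is therefore an integer combination, with coefficients $O(d^3)$, of $1,q,\dots,q^d$ and the $d$ columns of $A$ read in base $q$. Lemma 6 applies with $m=w=2d+1$.

A test that separates planted from uniform $\boldsymbol y$ with advantage $1/2$ yields a test for one sample with advantage at least $1/(2N)$. This is the usual hybrid argument. Put the challenge at a random position, fill the earlier positions with fresh samples made from the public part, and fill the later ones uniformly.

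### C. Proof of Theorem 2

Choose rationals $a'\in(0,a)$, $\gamma\in(0,1)$ and $b'$ such that
$$c<(1+\gamma)a'+b'.$$
Here $b'=0$ if $b=0$, and $0<b'<\min\{a',b\}$ otherwise. Put $\beta=b'/a'$ and $k=2\lceil d^\beta\rceil$. Let $N$ be the least multiple of $k$ that is at least $d^{1/a'}$, and put $F=\lfloor(1-\epsilon)N^c\rfloor$.

Suppose the algorithm exists. Run it on $\boldsymbol\mu_{\boldsymbol y}$ for its polynomial time bound, and accept if it returns a valid fill of size at most $F$.

For large $d$ we have $\delta\ge2/(3k)\ge N^{-b}/3$. By (4), a planted profile has $F^*\le N^a$ with probability $1-o(1)$. The test therefore accepts it with probability at least $2/3-o(1)$.

For uniform $\boldsymbol y$, Lemma 7 bounds the logarithm of the acceptance probability by
$$N\Big(\frac{F\log(3k)}k-\epsilon\ell\Big).$$
This tends to $-\infty$, because $F/k=O(d^{(c-b')/a'})$ and $\ell\ge d^{1+\gamma}$. The hybrid argument now contradicts the assumption. ∎

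**Corollary 1.** *For integer $t$, Algorithm 1 has approximation ratio $O(N^{2/3}\log N)$, and ratio $O(N^{1/2}\log^{3/2}N)$ when $\delta\ge1/3$. No polynomial-time algorithm has ratio $N^{2/3-\epsilon}$ under the SS assumption. None has ratio $N^{1/2-\epsilon}$ for $\delta\ge1/3$ under the LWE assumption.*

*Proof.* For the upper bounds, divide the bound of Theorem 1 by $F^*$ and maximize over $F^*$. For the lower bounds, take $\epsilon$ small and $c=1$ in Theorem 2. Use $a=b=\frac13+\frac\epsilon2$ in the first case, and $a=\frac12+\frac\epsilon2$, $b=0$ in the second. ∎

## V. Translating the Filling Problem to a Lattice Problem

This section uses no hardness assumption. We first identify $F^*$ up to logarithmic factors.

### A. The Minimum Number of Sub-Messages

**Theorem 3.** *Fix $\delta_0>0$. Every profile with integer $t$ and $\delta\ge\delta_0$ satisfies*
$$\frac{\dim\boldsymbol\mu}{\log(N+1)}\le F^*\le O(\dim\boldsymbol\mu\cdot\log^3N),$$
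*where the implied constant depends only on $\delta_0$.*

*Proof.* The lower bound follows from (2). For the upper bound, $\kappa=O(1)$ and $J$ lies in one interval of $O(\log N)$ integers. Hence $S(\boldsymbol\nu)\le N^{O(1)}$. The inequality in (3), together with (2), gives $\dim\boldsymbol r=O(\dim\boldsymbol\mu\cdot\log N)$. Apply Lemma 5(a) and then Lemma 4. ∎

### B. The Equivalence

For $\gamma\in(0,1)$, define two promise problems.

- **GapFill($\gamma$).** Given a profile with integer $t$ and $\delta\ge1/3$, and a positive integer $F$, distinguish $F^*\le F$ from $F^*>F^{1+\gamma}\log^5N$.
- **GapSVP($\gamma$).** Given a lattice of rank $d$ and a number $R>0$, distinguish $\lambda_1\le R$ from $\lambda_1>2^{d^\gamma}R$. Here $\lambda_1$ is the Euclidean length of a shortest non-zero vector.

**Theorem 4.** *Let $0<\gamma<\gamma'<1$.*
*(a) GapFill($\gamma$) reduces to GapSVP($\gamma$) in classical randomized polynomial time.*
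*(b) GapSVP($\gamma'$) reduces to GapFill($\gamma$) in quantum polynomial time.*

Part (b) uses Regev's theorem [17] combined with the search-to-decision reduction of [21]; both are stated in [22, Section 2]. We need the following form.

> Let $q$ be a power of two and $d/q\le\alpha\le1/d$. Consider polynomially many pairs $(\boldsymbol a,\langle\boldsymbol a,\boldsymbol s\rangle+e\bmod q)$ with a common uniform $\boldsymbol s\in\mathbb Z_q^d$, independent uniform $\boldsymbol a$, and independent Gaussians $e$ of standard deviation $\alpha q$. Estimating $\lambda_1$ in dimension $d$ within a factor $\tilde O(d/\alpha)$ reduces, in quantum polynomial time, to distinguishing these pairs from uniform with inverse-polynomial advantage.

*Proof of Theorem 4.* (a) We may assume that $F<N$. We may also assume that $N$ is large, since bounded $N$ is handled by exhaustive search.

Put $d=\lceil4F\log N\rceil$. Let $z_1,\dots,z_d$ be the sums of $\boldsymbol\mu$ over $d$ independent uniform subsets of $[N]$. Output $R=d$ and a basis of
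$$\Lambda=\Big\{\boldsymbol c\in\mathbb Z^d:\sum_jc[j]z_j=0\Big\},$$
which has rank $d-1$ or $d$.

Suppose $F^*\le F$. Every subset sum of the $z_j$ is a combination of the weights of an optimal fill with coefficients in $[0:dN]$. There are at most $(dN+1)^F<2^d$ such values, so two subsets have the same sum. Hence $\lambda_1\le\sqrt d\le R$.

Suppose instead that $F^*>F^{1+\gamma}\log^5N$. By Theorem 3, $m=\dim\boldsymbol\mu=\Omega(F^{1+\gamma}\log^2N)$. Conditioning on the choices outside a largest dissociated set shows that $z_j$ takes any given value with probability at most $2^{-m}$. Thus a fixed $\boldsymbol c\neq\boldsymbol0$ lies in $\Lambda$ with probability at most $2^{-m}$.

There are $2^{O(d^{1+\gamma})}$ integer vectors of length at most $2^{d^\gamma}R$, and $d^{1+\gamma}=o(m)$. So $\lambda_1>2^{d^\gamma}R$ with probability $1-o(1)$.

(b) Choose a rational $\gamma_1\in(\gamma,\gamma')$. Use the profiles of Section IV for LWE($\gamma_1$), with $k=2$ and $N=2d^2$. Let $F=O(d\log d)$ be the bound in (4). By Lemma 7, a uniform $\boldsymbol y$ satisfies
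$$F^*(\boldsymbol\mu_{\boldsymbol y})>\ell/3>F^{1+\gamma}\log^5N$$
with probability $1-o(1)$. An oracle for GapFill($\gamma$) therefore separates planted from uniform vectors, and gives a distinguisher for LWE($\gamma_1$).

We convert it as in [18]. Take the pairs of the quoted theorem with $\alpha=d/q$, and replace their second components by the nearest integers. Collect two batches $(A_1,\boldsymbol b_1)$ and $(A_2,\boldsymbol b_2)$ of $d$ pairs. Redraw the first until $A_1$ is invertible, which happens with probability above $1/4$ per attempt.

Then $A=-A_2A_1^{-1}$ is uniform. The vector $A\boldsymbol b_1+\boldsymbol b_2$ equals $A\boldsymbol e_1+\boldsymbol e_2$ in the noisy case and is uniform otherwise. The quoted theorem now applies with factor $\tilde O(q)\le2^{d^{\gamma'}}$ for large $d$. ∎

**Corollary 2.** *For every $\gamma\in(0,1)$, GapFill($\gamma$) lies in coAM. It is therefore not NP-hard under many-one reductions unless the polynomial hierarchy collapses.*

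*Proof.* Estimating $\lambda_1$ within a suitable constant times $\sqrt d$ is in coNP [23]. The verifier runs reduction (a) with public coins, and the prover supplies the coNP witness. Finally, $\mathrm{NP}\subseteq\mathrm{coAM}$ collapses the hierarchy [24]. ∎

## VI. Placement for Non-Integer $t$

For non-integer $t>1$, the optimal normalized download interpolates linearly between $D(\lfloor t\rfloor)$ and $D(\lceil t\rceil)$ [4]. By the convexity argument of Section II, a placement attains it exactly when all storage is used and every $|\mathcal N_f|$ is $\lfloor t\rfloor$ or $\lceil t\rceil$. The sets of size $\lfloor t\rfloor$ then have total weight $\lceil t\rceil-t$.

Append a virtual DB with fraction $\lceil t\rceil-t$ and add it to each of these sets. This is a size-preserving bijection between capacity-achieving placements and fills of the extended profile. Theorem 1 gives the following.

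**Corollary 3.** *For every rational profile with $t\ge1$, a capacity-achieving placement with at most $\min\{N+1,O(F^{*3}\log^3(N+1))\}$ sub-messages can be found in deterministic polynomial time.*

## VII. Discussion

The quadratic loss in Theorem 1 comes from the gap between the two parts of Lemma 5: the short relations exist, but lattice reduction finds only longer ones. The factor $\kappa$ is the cost of realizing one move with vertices of weight exactly $t$. Under its assumptions, Theorem 2 shows that neither cost can be removed.

Our lower bounds concern exact capacity within the architecture of [5]. The hard profiles have polynomially many bits, so their message size $L$ is exponential in a power of $N$. They do not rule out better algorithms for low-precision profiles or for rates noticeably below capacity.

Three questions remain open. The first is whether the case $b>0$ of Theorem 2 follows from LWE. The second is whether Theorem 4(b) has a classical reduction. The third is whether an oracle for GapSVP suffices to construct a small fill, since Theorem 4(a) only estimates its size.

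## VIII. Conclusion

We gave a polynomial-time capacity-achieving placement whose number of sub-messages is polynomial in the optimum and in $\log N$. For integer $t$ and storage fractions in $[1/3,2/3]$, the best efficient guarantee is $\min\{N,F^{*2}\}$ up to factors $N^{o(1)}$, provided that LWE with subexponential modulus is hard. In that setting, the linear bound of Woolsey, Chen and Ji can be improved polynomially when $F^*\le N^{1/2-\epsilon}$. It is asymptotically the best efficient guarantee if only $F^*\le N^{1/2+\epsilon}$ is promised.

## Appendix A: Proof of Lemma 2

For $\kappa=\lceil1/\delta\rceil$, take every $\boldsymbol y_i=\boldsymbol\mu$. Then (C1) is vacuous, and (C2) and (C3) hold.

Now let $\kappa=F=F^*$, and fix an optimal fill with $\alpha_1$ largest. Say that $f$ *deviates* at $n$ if $x_f[n]\ne\bar x[n]$. The weights of the indices deviating at $n$ sum to $\sigma_n$. In particular, each $\sigma_n$ with $n\ge1$ lies in $[\alpha_f,F\alpha_f]$ for some $f$. Together with the interval for $\sigma_0$, this gives the stated cover of $J$.

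Call $f$ *visible* if $\sigma_n/P\le\alpha_f\le\sigma_n$ for some $n\in[0:N]$. Index $1$ is visible through $\sigma_0$. Give the weight of every invisible $f$ to $\boldsymbol x_1$.

This transfer affects entry $n$ only if $f$ or $1$ deviates at $n$. In that case $\alpha_f\le\sigma_n$, so invisibility gives $\alpha_f<\sigma_n/P$. Entry $n$ therefore changes by at most $N\sigma_n/P$ in total.

We distribute the resulting weight among the layers $i\in J$, where layer $i$ has room $p_i$. The symbols $\alpha_f$ keep their original values.

1. Each visible $f$ puts weight $p_i/(2F)$ in every layer with $p_i\le F\alpha_f$. This uses at most $\alpha_f$ of its weight. In total it fills at most half of any layer.
2. Each visible $f$ with $4F\alpha_f<p_0$ puts its remaining weight in the layer with $2F\alpha_f<p_i\le4F\alpha_f$. This layer belongs to $J$, because $f$ is visible and $\alpha_f\le2^{-i}\le8F\alpha_f$. Such an $f$ differs from $1$ and adds less than $p_i/(2F)$, so no layer overflows.
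3. The remaining weight belongs to indices with $\alpha_f\ge p_0/(4F)$. It equals the remaining room, and we spread it there arbitrarily.

Let $\boldsymbol y_i$ be the weighted average of the vertices in layer $i$. Then (C3) holds. Every index in layer $i$ has $\alpha_f\ge p_i/(4F)$, so it cannot deviate at a DB with smaller slack. This proves (C1).

For (C2), let $\sigma_n\ge p_i$. The heaviest index deviating at $n$ has weight in $[\sigma_n/F,\sigma_n]$. The heaviest index not deviating at $n$ has weight at least $1/(2F)\ge\sigma_n/F$. Both are visible, and in step 1 each occupies a fraction $1/(2F)$ of layer $i$. Their vertices have opposite entries at $n$, which proves (C2). ∎

## Appendix B: Proof of Lemma 5

Signs and zero entries affect neither the dimension nor generating lists. So assume $0<y[1]\le\dots\le y[N]$.

### A. Finding Integer Representations

Scan the indices in order, maintaining a set $I$ that is initially empty. At index $n$, consider the integer solutions of
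$$y[n]=\sum_{j\in I}c_j\,y[j].\tag{5}$$

For part (a), record a solution with entries in $\{0,\pm1\}$ if there is one. Otherwise add $n$ to $I$.

For part (b), the solution set is empty or a lattice coset, and it can be computed in polynomial time from a Hermite normal form. Babai's algorithm [25] finds, in polynomial time, a member of the coset whose norm is at most $2^{|I|/2}$ times the minimum. Record it if its norm is at most $2^{|I|}$. In all other cases, add $n$ to $I$. If (5) has a $\{0,\pm1\}$ solution, then a solution is recorded, because $2^{|I|/2}\sqrt{|I|}\le2^{|I|}$.

In both versions the final $I$ is dissociated. Indeed, the last index of a $\{0,\pm1\}$ relation would not have been added. Hence $d=|I|\le m$.

Represent each member of $I$ by itself. We then have
$$y[n]=\sum_{j\in I}c_{nj}\,y[j],\qquad|c_{nj}|\le2^B,\qquad c_{nj}=0\ \text{ if }y[j]>y[n].$$
Here $B=\lceil\log(d+1)\rceil$ for (a) and $B=d$ for (b), so $d\le2^B$ in both cases. It suffices to construct a generating list of length at most $11dB$.

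### B. Removing Negative Coefficients

For $j\in I$, choose the integer $h_j$ with $2^{h_j}\le4^{-B}y[j]<2^{h_j+1}$. Write
$$y[j]=q_j2^{h_j}+\rho_j=(q_j+1)2^{h_j}-\rho_j',\qquad q_j=\lfloor y[j]/2^{h_j}\rfloor.$$
Then $0\le\rho_j,\rho'_j\le2^{h_j}$ and $q_j+1\le2^{2B+1}$.

Substitute the first form when $c_{nj}\ge0$ and the second when $c_{nj}<0$. This gives $y[n]=U_n+V_n$, where
$$U_n=\sum_{j\in I}a_{nj}2^{h_j},\qquad a_{nj}\in\mathbb Z,\quad|a_{nj}|\le2^{3B+1},$$
and $V_n$ is a sum of terms $|c_{nj}|\rho_j$ or $|c_{nj}|\rho_j'$.

Every $V_n$ is a subset sum of the $2d(B+1)$ numbers $2^i\rho_j$ and $2^i\rho_j'$ with $0\le i\le B$. Moreover $V_n\le d\,2^B4^{-B}y[n]\le y[n]$, so $U_n\ge0$.

It remains to generate the $U_n$. Mark the binary positions in $\bigcup_{j\in I}[h_j:h_j+4B+1]$. The binary expansion of $U_n$ vanishes below the first marked position and above the last.

Consider a maximal run $[u:v-1]$ of unmarked positions between them. The terms with $h_j\ge v$ are multiples of $2^v$. The others have $h_j+4B+1<u$, so their total absolute value is below $2^u$. Thus $U_n\bmod2^v$ lies in $[0,2^u)$ or in $(2^v-2^u,2^v)$. Its digits on the run are therefore all $0$ or all $1$.

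Add to the list $2^i$ for each marked position $i$, and $2^v-2^u$ for each such run. After zeros are discarded, its length is at most
$$2d(B+1)+d(4B+2)+d\le11dB.\qquad∎$$

## Appendix C: Proof of Lemma 6

Append an entry to each column of $C$ so that its sum is zero. By Lemma 1(b), expand each extended column into $O(\log d)$ moves. Split every move of support size $s$ into $\lceil s/(2t)\rceil$ moves of support size at most $2t$.

The matrix $C$ has at most $wN=wkt$ non-zero entries. We therefore obtain
$$\boldsymbol\mu_{\boldsymbol y}=\frac1k\boldsymbol1+\sum_{j=1}^M\epsilon_j\boldsymbol u_j,\qquad M=O((m+kw)\log d),$$
where $0\le\epsilon_j\le\theta$ for some $\theta=d^{O(1)}2^{-\ell}$.

Since $N\ge2t$, there is a vertex $\boldsymbol x_j$ that equals $1$ where $\boldsymbol u_j$ is $-1$, and $0$ where $\boldsymbol u_j$ is $+1$. Then $\boldsymbol x_j+\boldsymbol u_j$ is also a vertex.

The integer vector $M\boldsymbol1-k\sum_j\boldsymbol x_j$ has sum zero. Write it as $\sum_{i=0}^h2^i\boldsymbol u_i'$ with moves $\boldsymbol u'_i$ and $h=O(\log d)$. Then
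$$\boldsymbol\mu_{\boldsymbol y}=\sum_{j=1}^M\big[\epsilon_j(\boldsymbol x_j+\boldsymbol u_j)+(\theta-\epsilon_j)\boldsymbol x_j\big]+\sum_{i=0}^h\frac{\theta2^i}k(\boldsymbol1+\boldsymbol u_i')+\frac{1-\theta(M+2^{h+1}-1)}k\,\boldsymbol1.$$
All coefficients are non-negative for large $d$, because $\ell\ge d$. The vectors $\boldsymbol1$ and $\boldsymbol1+\boldsymbol u'_i$ are $k$-blocks. By Lemma 1(a),
$$F^*(\boldsymbol\mu_{\boldsymbol y})\le2M+k(h+2)=O((m+kw)\log d).\qquad∎$$

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[3] M. A. Attia, D. Kumar, and R. Tandon, "The capacity of private information retrieval from uncoded storage constrained databases," arXiv:1805.04104.

[4] K. Banawan, B. Arasli, Y.-P. Wei, and S. Ulukus, "The capacity of private information retrieval from heterogeneous uncoded caching databases," arXiv:1902.09512.

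[5] N. Woolsey, R.-R. Chen, and M. Ji, "Private information retrieval from heterogeneous uncoded storage constrained databases with reduced sub-messages," arXiv:1904.02131.

[6] J. Zhu, Q. Yan, X. Tang, and Y. Miao, "Capacity-achieving private information retrieval schemes from uncoded storage constrained servers with low sub-packetization," arXiv:2102.08058.

[7] M. Shrivastava and P. Sarvepalli, "Capacity achieving uncoded PIR protocol based on combinatorial designs," arXiv:2103.09804.

[8] M. J. Collins, D. Kempe, J. Saia, and M. Young, "Nonnegative integral subset representations of integer sets," *Inf. Process. Lett.*, 2007.

[9] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, 1959.

[10] M. Cáceres *et al.*, "Width helps and hinders splitting flows," arXiv:2207.02136.

[11] V. F. Lev and R. Yuster, "On the size of dissociated bases," *Electron. J. Combin.*, 2011.

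[12] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, 1987.

[13] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, 1985.

[14] P. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," *CRYPTO*, 1999.

[15] M. Kearns and L. Valiant, "Cryptographic limitations on learning Boolean formulae and finite automata," *J. ACM*, 1994.

[16] A. Del Pia, "0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems," arXiv:2610.10911.

[17] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[18] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," *CRYPTO*, 2009.

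[19] R. Impagliazzo and M. Naor, "Efficient cryptographic schemes provably as secure as subset sum," *J. Cryptology*, 1996.

[20] A. Joux and K. Węgrzycki, "Improving Lagarias-Odlyzko algorithm for average-case subset sum: Modular arithmetic approach," arXiv:2408.16108.

[21] D. Micciancio and C. Peikert, "Trapdoors for lattices: Simpler, tighter, faster, smaller," *EUROCRYPT*, 2012.

[22] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, "Classical hardness of learning with errors," *STOC*, 2013.

[23] D. Aharonov and O. Regev, "Lattice problems in NP ∩ coNP," *J. ACM*, 2005.

[24] R. Boppana, J. Håstad, and S. Zachos, "Does co-NP have short interactive proofs?" *Inf. Process. Lett.*, 1987.

[25] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, 1986.
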